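# A short convergence proof for a one-step smoothing Newton method for second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary convergence proof for the one-step smoothing Newton method of Tang, He, Dong and Fang for second-order cone programming. If the constraint matrix has full row rank and the initial smoothing parameter satisfies $0<\mu_0\le\pi/2$, the method is well-defined and every accumulation point is a solution. For any $\mu_0>0$, an iteration sequence converges quadratically to a solution if it has an accumulation point at which all generalized Jacobians are nonsingular. Strict complementarity is not assumed. The required properties of the smoothing function come from one identity, which expresses two spectral values as Euclidean norms. The original global theorem places no restriction on $\mu_0$, and we show by an example that it is false in that form.

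*Keywords:* second-order cone programming, smoothing Newton method, Fischer-Burmeister function, global convergence, quadratic convergence

*MSC 2020:* 90C25, 90C30, 65K05

## 1. Introduction

The second-order cone (SOC) in $\mathbb R^l$ consists of the vectors $x=(x_1;\bar x)\in\mathbb R\times\mathbb R^{l-1}$ with $x_1\ge\|\bar x\|$. Let $\mathcal L\subset\mathbb R^n$ be a product of finitely many such cones. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, second-order cone programming (SOCP) concerns the pair of problems

$$\text{(P)}\quad \min\{c^{\mathrm T}x:\ Ax=b,\ x\in\mathcal L\},\qquad 
\text{(D)}\quad \max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\in\mathcal L\}.$$

We refer to [1] for background and applications.

Smoothing Newton methods replace the optimality conditions by equations that are smooth when a parameter $\mu$ is positive. Qi, Sun and Zhou [9] treated $\mu$ as an additional unknown and obtained quadratic convergence for complementarity problems without strict complementarity. Tang, He, Dong and Fang [11] adapted this scheme to SOCP, using a trigonometric perturbation of the Fischer-Burmeister (FB) function. Their main result is the global and local quadratic convergence of the method [11, Theorems 5.1 and 5.2]. A related method for SOC complementarity problems appears in [12].

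The analysis in [11] takes three substantial results from the literature. Invertibility of the Jacobian rests on the positive definiteness of a product of two noncommuting matrices, a result of the kind established by Fukushima, Luo and Tseng [6]. Strong semismoothness comes from Sun and Sun [10], whose proof passes through the singular value decomposition and the spectral decomposition of symmetric matrices. Finally, the proof of the local theorem is omitted, with a reference to [9].

In this paper we give a proof that assumes none of these results. It has the following features:

(i) the spectral values of the square root of a sum of squares are written as the norms $\|\xi a^{\mathrm T}\pm B\|$;

(ii) the triangle inequality for these norms leads to a contraction estimate, and invertibility of the Jacobian follows by comparing two lengths;

(iii) differentiating one of the norms gives the quadratic remainder estimate, so the theory of semismooth matrix functions is not needed;

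(iv) the iteration is treated as an inexact Newton method, and descent follows from one application of the Cauchy-Schwarz inequality.

Several ingredients have earlier sources. The inequality in Lemma 3.1 is due to [6], in a strict form for two vectors, and Lemma 3.2 is a consequence of [10]. What we offer is their short common derivation. The identity in (i) is implicit in estimates of Chen and Tseng [4]. The contraction property is an analogue of an inequality of Araki and Yamagami [2], and Bi, Pan and Chen [3], [7] use comparisons of norms like that in (ii) for unsmoothed FB systems. Sections 4 and 5 follow the pattern of [8], [9], with the inexact Newton viewpoint of [5].

One correction to [11] is necessary. That paper allows every $\mu_0>0$, but for $\mu_0=7\pi/4$ the method can break down, or produce a bounded sequence none of whose accumulation points is a solution. We prove well-definedness and global convergence for $A$ of full row rank and $\mu_0\le\pi/2$. This includes the value $0.01$ used in the experiments of [11]. For arbitrary $\mu_0$ we prove the local theorem in full, and we show that an accumulation point can fail to be a solution only if the Jacobian there is singular.

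As for notation, a semicolon stacks vectors or matrices. The symbol $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is its inner product. The operator norm is $\|\cdot\|_{\rm op}$. For symmetric matrices, $\succeq$ and $\succ$ denote the semidefinite and definite orders. The interior of $\mathcal L$ is $\mathcal L^0$, and "smooth" means $C^\infty$.

Section 2 recalls the algebra of the cone, and Section 3 treats the smoothing function. Section 4 states the algorithm, whose convergence is proved in Section 5. Section 6 contains the counterexample, which the convergence proof does not use. Section 7 concludes.

## 2. Preliminaries

We need only the basic Jordan algebra of the SOC [1]. For a single cone $\mathcal L\subset\mathbb R^n$ with $n\ge2$, put

$$L_x:=\begin{pmatrix}x_1&\bar x^{\mathrm T}\\ \bar x&x_1I\end{pmatrix},\qquad x\circ s:=L_xs,\qquad \mathbf e:=(1;0).$$

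Thus $x^2:=x\circ x=(\|x\|^2;2x_1\bar x)$. Choose a unit vector $\xi$ with $\bar x=\|\bar x\|\xi$. The spectral factorization of $x$ is

$$x=\lambda_+p_++\lambda_-p_-,\qquad \lambda_\pm:=x_1\pm\|\bar x\|,\qquad p_\pm:=\tfrac12(1;\pm\xi).$$

Every square lies in $\mathcal L$. Every $x\in\mathcal L$ has a unique square root in $\mathcal L$, namely $\sqrt x=\sqrt{\lambda_+}\,p_++\sqrt{\lambda_-}\,p_-$, and this root depends continuously on $x$. Moreover,

$$x\in\mathcal L^0\iff\lambda_->0\iff L_x\succ0.$$

Squaring maps $\mathcal L^0$ bijectively onto itself and has derivative $2L_x$. By the inverse function theorem, the square root is smooth on $\mathcal L^0$.

A one-dimensional cone is covered by identifying $x_1\in\mathbb R$ with $(x_1;0)\in\mathbb R^2$. For a product of cones, the product $\circ$, the identity $\mathbf e$ and the square root are defined block by block, and $L_x$ is block diagonal.

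For a locally Lipschitz map $F$, the generalized Jacobian $\partial F(z)$ is the convex hull of all limits of $F'(z_j)$, where $z_j\to z$ through points of differentiability. We use nothing about it beyond this definition.

## 3. The smoothing function and its properties

We begin with a single cone. For a matrix $X$ with columns $x^1,\dots,x^q\in\mathbb R^n$, let

$$w=w(X):=\sqrt{(x^1)^2+\dots+(x^q)^2}.$$

Write $X=(a^{\mathrm T};B)$, where $a^{\mathrm T}$ is the first row. Then

$$w^2=(\|a\|^2+\|B\|^2;\ 2Ba).\tag{1}$$

Choose a unit vector $\xi$ with $Ba=\|Ba\|\xi$. Since $\langle\xi a^{\mathrm T},B\rangle=\|Ba\|$, the spectral values of $w^2$ are

$$\|a\|^2+\|B\|^2\pm2\|Ba\|=\|\xi a^{\mathrm T}\pm B\|^2.$$

This gives the identity on which the proof is built:

$$w=\rho_+p_++\rho_-p_-,\qquad \rho_\pm:=\|\xi a^{\mathrm T}\pm B\|,\qquad p_\pm=\tfrac12(1;\pm\xi).\tag{2}$$

**Lemma 3.1.** *For every $X$,*

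$$L_w^2\succeq\sum_jL_{x^j}^2.\tag{3}$$

*If $w(X)\in\mathcal L^0$, then $w$ is smooth near $X$, $\|w'(X)\|_{\rm op}\le1$, and $w'(X)X=w(X)$.*

*Proof.* We may assume $X\ne0$, so that $w_1>0$. By (2) and the triangle inequality,

$$w_1=\tfrac12(\rho_++\rho_-)\ge\|\xi a^{\mathrm T}\|=\|a\|.$$

By (1), $w_1\bar w=Ba$ and $w_1^2+\|\bar w\|^2=\|a\|^2+\|B\|^2$. Hence

$$S:=BB^{\mathrm T}-\bar w\bar w^{\mathrm T}=B\Big(I-\frac{aa^{\mathrm T}}{w_1^2}\Big)B^{\mathrm T}\succeq0,\qquad \operatorname{tr}S=w_1^2-\|a\|^2.$$

For any $x$, the symmetric matrix $L_x^2$ has first column $x^2$ and lower right block $x_1^2I+\bar x\bar x^{\mathrm T}$. Therefore

$$L_w^2-\sum_jL_{x^j}^2=\begin{pmatrix}0&0\\0&(\operatorname{tr}S)I-S\end{pmatrix}.$$

No eigenvalue of $S\succeq0$ exceeds its trace, so (3) holds.

If $w\in\mathcal L^0$, smoothness follows from Section 2. Differentiating $w^2=\sum_j(x^j)^2$ gives $w'(X)=L_w^{-1}[L_{x^1}\ \cdots\ L_{x^q}]$, acting on stacked columns. Thus $w'(X)w'(X)^{\mathrm T}\preceq I$ by (3), and $w'(X)X=L_w^{-1}w^2=w$. $\square$

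**Lemma 3.2.** *Fix any $X^*$. As $X\to X^*$ with $w(X)\in\mathcal L^0$,*

$$w(X)-w(X^*)-w'(X)(X-X^*)=O(\|X-X^*\|^2).\tag{4}$$

*Proof.* If $w(X^*)\in\mathcal L^0$, this is Taylor's theorem. If $X^*=0$, the left side vanishes by Lemma 3.1.

In the remaining case $\rho_-(X^*)=0$, so $2\|B^*a^*\|=\|X^*\|^2>0$. Hence $\xi=Ba/\|Ba\|$, $p_\pm$, $\rho_+$ and $Y:=\xi a^{\mathrm T}-B$ are smooth near $X^*$. Taylor's theorem handles the term $\rho_+p_+$ of (2).

For the other term put $h:=X-X^*$, and evaluate all functions at $X$. Since $Y$ vanishes at $X^*$, we have $Y'h=Y+O(\|h\|^2)$ and $0<\rho_-=\|Y\|=O(\|h\|)$. Consequently

$$(\rho_-p_-)'h=\Big\langle\frac{Y}{\|Y\|},Y'h\Big\rangle p_-+\rho_-\,p_-'h=\rho_-p_-+O(\|h\|^2).$$

This is the required estimate, because $\rho_-p_-$ vanishes at $X^*$. $\square$

From now on $\mathcal L$ is any product of SOCs. Both lemmas remain valid, since they apply to each block. The smoothing function of [11] is

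$$\varphi(\mu,x,s):=u+v-\sqrt{u^2+v^2+2\mu^2\mathbf e},\tag{5}$$

where

$$u:=x\cos\mu+s\sin\mu,\qquad v:=x\sin\mu+s\cos\mu.$$

For $z=(\mu,x,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^m$, put $s:=c-A^{\mathrm T}y$ and

$$H(z):=\big(\mathrm e^\mu-1;\ \ b-Ax;\ \ \varphi(\mu,x,s)\big).\tag{6}$$

At $\mu=0$, $\varphi$ is the FB function, which vanishes exactly when $x,s\in\mathcal L$ and $x\circ s=0$ [6]. So a zero of $H$ gives optimal solutions of (P) and (D), and we call it a *solution*.

**Theorem 3.3.** (i) *$H$ is locally Lipschitz, and it is smooth where $\mu\ne0$. For every $z^*$, as $z\to z^*$ with $\mu\neq0$,*

$$H(z)-H(z^*)-H'(z)(z-z^*)=O(\|z-z^*\|^2).\tag{7}$$

(ii) *If $A$ has full row rank, $\mu>0$ and $\sin2\mu\ge0$, then $H'(z)$ is invertible.*

*Proof.* (i) The only nonsmooth term of $H$ is $w(X(z))$, where $X(z):=[u\ \ v\ \ \sqrt2\mu\mathbf e]$ is smooth in $z$. For $\mu\ne0$ we have $w(X(z))\in\mathcal L^0$. By Lemma 3.1, the continuous map $H$ is smooth off the hyperplane $\mu=0$, with derivative bounded on bounded sets. It is therefore locally Lipschitz. To obtain (7), substitute

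$$X(z)-X(z^*)=X'(z)(z-z^*)+O(\|z-z^*\|^2)$$

into (4) and use $\|w'\|_{\rm op}\le1$.

(ii) Let $H'(z)(\Delta\mu,\Delta x,\Delta y)=0$. The first two rows give $\Delta\mu=0$ and $A\Delta x=0$, so $\Delta x$ is orthogonal to $\Delta s:=-A^{\mathrm T}\Delta y$. Put

$$\Delta u:=\Delta x\cos\mu+\Delta s\sin\mu,\qquad \Delta v:=\Delta x\sin\mu+\Delta s\cos\mu,\qquad \nu:=\|\Delta x\|^2+\|\Delta s\|^2.$$

By orthogonality,

$$\|(\Delta u;\Delta v)\|^2=\nu,\qquad \|\Delta u+\Delta v\|^2=(1+\sin2\mu)\nu\ge\nu.\tag{8}$$

The third row reads $\Delta u+\Delta v=T(\Delta u;\Delta v)$, where $T:=L_w^{-1}[L_u\ L_v]$. By (3),

$$TT^{\mathrm T}\preceq I-2\mu^2L_w^{-2}\prec I.$$

So $\|T\|_{\rm op}<1$, and (8) forces $\nu=0$. Hence $\Delta x=0$ and $A^{\mathrm T}\Delta y=0$, which gives $\Delta y=0$. $\square$

## 4. Algorithm description

Let $f(z):=\|H(z)\|^2$ and $f_k:=f(z_k)$. The following is Algorithm 4.1 of [11], where the vector $r_k$ is written $\beta_k\bar z$. We omit the stopping test, since the convergence theorems concern the infinite sequence.

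**Algorithm 4.1** ([11]).

*Step 0.* Take $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and any $z_0=(\mu_0,x_0,y_0)$ with $\mu_0>0$. Put $\eta:=\|H(z_0)\|+1$, and take $\gamma\in(0,1)$ with $\kappa:=\mu_0\eta\gamma<1$. Start with $k=0$.

*Step 1.* Put $\tau_k:=\mu_0\gamma\min\{1,f_k\}$ and $r_k:=(\mathrm e^{\mu_k}\tau_k;0;0)$.

*Step 2.* Find $\Delta z_k=(\Delta\mu_k,\Delta x_k,\Delta y_k)$ with

$$H(z_k)+H'(z_k)\Delta z_k=r_k.\tag{9}$$

*Step 3.* Take as $\alpha_k$ the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ satisfying

$$f(z_k+\alpha\Delta z_k)\le[1-2\sigma(1-\kappa)\alpha]f_k.\tag{10}$$

*Step 4.* Put $z_{k+1}:=z_k+\alpha_k\Delta z_k$, increase $k$ by one, and return to Step 1.

The first row of (9) says that

$$\mu_k+\Delta\mu_k=g(\mu_k)+\tau_k,\qquad g(\mu):=\mu-1+\mathrm e^{-\mu}.\tag{11}$$

On $[0,\infty)$ the function $g$ is increasing and $0\le g(\mu)\le\mu^2/2$.

**Theorem 4.2.** *Let $M:=\max\{1,\mu_0\}$. As long as the equations (9) are solvable, Step 3 terminates, $f_{k+1}<f_k$, and*

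$$f'(z_k)\Delta z_k\le-2(1-\kappa)f_k,\qquad 0<\tau_k\le\mu_{k+1}\le M.\tag{12}$$

*If $A$ has full row rank and $\mu_0\le\pi/2$, then (9) always has a unique solution, so the algorithm generates an infinite sequence.*

*Proof.* Assume inductively that $f_k\le f_0$ and $0<\tau_k\le\mu_k\le M$, as is true for $k=0$. Then $\mathrm e^{\mu_k}\le1+\|H(z_k)\|\le\eta$, so

$$\|r_k\|\le\kappa\min\{1,f_k\}\le\kappa\|H(z_k)\|.\tag{13}$$

By (9) and the Cauchy-Schwarz inequality,

$$f'(z_k)\Delta z_k=2\langle H(z_k),r_k-H(z_k)\rangle\le-2(1-\kappa)f_k<0.$$

Since $\sigma<1$, (10) holds for all small $\alpha>0$. Thus Step 3 terminates and $f_{k+1}<f_k$.

Next, $\eta\ge\mathrm e^{\mu_0}$ gives

$$\tau_k\le\mu_0\gamma<\min\{\mu_0,\mathrm e^{-\mu_0}\}<0.6<1-\mathrm e^{-M}.$$

So $g(M)+\tau_k<M$. By (11), the interval $[\tau_k,M]$ contains $\mu_k+\Delta\mu_k$. It also contains $\mu_k$, and hence $\mu_{k+1}$. In particular $f_{k+1}>0$ and $0<\tau_{k+1}\le\tau_k\le\mu_{k+1}$, which closes the induction.

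If $\mu_0\le\pi/2$, every $\mu_k$ lies in $(0,\pi/2]$, and the last assertion follows from Theorem 3.3 (ii). $\square$

## 5. Convergence analysis

**Theorem 5.1** (Global convergence). *Let $z^*=(\mu^*,x^*,y^*)$ be an accumulation point of an infinite sequence generated by Algorithm 4.1.*

(i) *For any $\mu_0>0$, either $H(z^*)=0$, or $\mu^*>0$ and $H'(z^*)$ is singular.*

(ii) *If $A$ has full row rank and $\mu_0\le\pi/2$, then $H(z^*)=0$.*

*Proof.* The sequence $f_k$ decreases to $f^*:=f(z^*)$. Suppose that $f^*>0$. By (12), $\mu^*\ge\mu_0\gamma\min\{1,f^*\}>0$, so $H$ is smooth near $z^*$.

Suppose also that $H'(z^*)$ is invertible. Along a subsequence tending to $z^*$, the directions $\Delta z_k$ are then bounded. By Taylor's theorem and (12), there are $C,\bar\alpha>0$ such that

$$f(z_k+\alpha\Delta z_k)\le[1-2(1-\kappa)\alpha]f_k+C\alpha^2\qquad(0\le\alpha\le\bar\alpha)$$

for all large $k$ in the subsequence. For these $k$, (10) holds whenever

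$$\alpha\le\alpha^*:=\min\{1,\ \bar\alpha,\ 2(1-\sigma)(1-\kappa)f^*/C\}.$$

Hence $\alpha_k\ge\delta\alpha^*$ and $f_k-f_{k+1}\ge2\sigma(1-\kappa)\delta\alpha^*f^*$ infinitely often. This contradicts the convergence of $f_k$ and proves (i).

Under the hypotheses of (ii) we have $\mu^*\le M\le\pi/2$, so Theorem 3.3 (ii) excludes the second alternative in (i). $\square$

**Theorem 5.2** (Local convergence). *Let $\mu_0>0$ be arbitrary, and let $z^*$ be an accumulation point of an infinite sequence generated by Algorithm 4.1. Assume that every $V\in\partial H(z^*)$ is nonsingular. Then $H(z^*)=0$, and*

(i) *$z_{k+1}=z_k+\Delta z_k$ whenever $z_k$ is close enough to $z^*$;*

(ii) *the whole sequence tends to $z^*$, with*

$$\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^2),\qquad \mu_{k+1}=O(\mu_k^2).$$

*Proof.* If $\mu^*>0$, then $H'(z^*)\in\partial H(z^*)$ is nonsingular. So Theorem 5.1 (i) gives $H(z^*)=0$.

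The matrices $H'(z)$ with $\mu>0$ are bounded near $z^*$, and all their limits as $z\to z^*$ belong to $\partial H(z^*)$. By compactness, $H'(z)^{-1}$ exists and is uniformly bounded for such $z$ near $z^*$.

Let $d_k:=\|z_k-z^*\|$ be small. The constants below do not depend on $k$. Since $H$ is locally Lipschitz, (13) gives $\|r_k\|\le f_k=O(d_k^2)$. By (9) and (7),

$$z_k+\Delta z_k-z^*=H'(z_k)^{-1}\big[H'(z_k)(z_k-z^*)-H(z_k)+r_k\big]=O(d_k^2).\tag{14}$$

It follows that $d_k\le2\|\Delta z_k\|$, while $\|\Delta z_k\|=O(\|H(z_k)\|)$ by (9) and (13). Thus $d_k^2=O(f_k)$. Using (14) and the Lipschitz property again, we get

$$f(z_k+\Delta z_k)=O(d_k^4)=O(f_k^2).\tag{15}$$

Because $1-2\sigma(1-\kappa)>0$, the step $\alpha=1$ satisfies (10) when $d_k$ is small. This proves (i).

By (i) and (14), there is a ball about $z^*$ in which $d_{k+1}\le Cd_k^2\le d_k/2$. The sequence enters this ball, so it stays there and converges quadratically.

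Finally, for large $k$, (12) gives $\mu_k\ge\tau_{k-1}=\mu_0\gamma f_{k-1}$. Hence $f_k=O(f_{k-1}^2)=O(\mu_k^2)$ by (15), and (11) yields

$$\mu_{k+1}\le\tfrac12\mu_k^2+\mu_0\gamma f_k=O(\mu_k^2).\qquad\square$$

## 6. An example

We show that Theorems 3.2 (ii), 4.3 and 5.1 of [11] need a restriction on the smoothing parameter. Take $n=m=1$, $A=1$, $b=R:=10^4$ and $c=0$. Both (P) and (D) are strictly feasible. Here $s=-y$, and $H'(z)$ is singular exactly when the partial derivative $\varphi_s$ vanishes.

For fixed $\mu>0$ and $x$, the function $\varphi$ is strictly concave in $s$, and $\varphi_s\to\cos\mu+\sin\mu\mp1$ as $s\to\pm\infty$. If $\sin2\mu<0$, these limits have opposite signs, so $\varphi_s$ has exactly one zero. Thus the condition $\sin 2\mu\ge0$ in Theorem 3.3 (ii) is sharp.

**Proposition 6.1.** *For this problem let $\mu_0=7\pi/4$, $\delta=1/4$, $\sigma=0.49$, $\gamma=10^{-5}$ and $x_0=R$. If $s_0=R$, the first Newton equation has no solution. For all but countably many $s_0\in[R-1,R+1]$, Algorithm 4.1 generates a bounded infinite sequence with $\mu_k>5$ for all $k$, so none of its accumulation points is a solution.*

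*Proof.* The second row of (9) keeps $x_k=R$. With $\theta:=7\pi/4-\mu$ we have

$$\varphi=-\sqrt2(R+s)\sin\theta-\sqrt{(R+s)^2\sin^2\theta+(R-s)^2\cos^2\theta+2\mu^2}.$$

For $|s_0-R|\le1$ this gives $\|H(z_0)\|<244$ and $\kappa<0.02$, so the parameters are admissible. While $\mu_k>5$ we have $f_k>1$, and therefore

$$\Delta\mu_k=\mathrm e^{-\mu_k}-1+\mu_0\gamma\in(-1,0).\tag{16}$$

The third row of (9) is $\varphi+\varphi_\mu\Delta\mu+\varphi_s\Delta s=0$. At $\theta=0$ and $s=R$ it has no solution, since there $\varphi<0$, $\varphi_\mu=\sqrt2(2R-1)>0$ and $\varphi_s=0$.

*The iterates are trapped.* For $0\le\theta\le0.3$,

$$-\varphi\ge2\sqrt2R\sin\theta+(\cos\theta-\sqrt2\sin\theta)|s-R|\ge2R\theta+\tfrac12|s-R|.\tag{17}$$

Suppose that $0\le\theta_k\le0.02$. Then $\mu_k+\Delta\mu_k>4.4$, so $f(z_k+\Delta z_k)>80^2>0.1f_k$. Since $1-2\sigma(1-\kappa)<0.1$, the full step is rejected. Hence $\alpha_k\le1/4$ and $0\le\theta_{k+1}\le0.3$. Now (17) and $\|H(z_{k+1})\|<244$ give $\theta_{k+1}\le0.02$ and $|s_{k+1}-R|\le488$. By induction, these bounds hold at every iterate.

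*The sequence is infinite for all but countably many $s_0$.* Fix $\theta\in[0,0.02]$ and $\alpha\in(0,1/4]$. By (16), a step of length $\alpha$ sends $s$ to

$$N(s):=s-\alpha\,\frac{\varphi+\varphi_\mu\Delta\mu}{\varphi_s},$$

where $\Delta\mu$ does not depend on $s$. This function is real analytic on each of the two open half-lines where $\varphi_s\neq0$. As $s\to\pm\infty$, both $\varphi/s$ and $\varphi_s$ tend to $-\sqrt2\sin\theta\mp1$, whose modulus exceeds $0.97$, and $\varphi_\mu/s\to\sqrt2\cos\theta$. So at each end $N(s)/s$ has a limit of at least $1-\frac14(1+\sqrt2/0.97)>0$. Thus $N$ is nonconstant on each half-line, and every point has at most countably many preimages.

A finite list of step lengths determines the successive values of $\mu$ and the corresponding maps $N$. Hence at most countably many $s_0$ first reach a zero of $\varphi_s$ at the end of that list. There are only countably many lists. For every other $s_0\in[R-1,R+1]$, all the Jacobians are invertible, and by Theorem 4.2 the algorithm never breaks down. $\square$

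## 7. Conclusions

Identity (2) supplies both facts about the cone that the method of [11] requires: a contraction estimate and a quadratic remainder estimate. With these, the convergence proof uses only elementary calculus and linear algebra. For $A$ of full row rank and $0<\mu_0\le\pi/2$, the method is well-defined and its accumulation points are solutions. For every $\mu_0>0$, convergence is quadratic if an accumulation point has only nonsingular generalized Jacobians. The global statement is false without a restriction on $\mu_0$, although we have not determined all values above $\pi/2$ for which it fails.

## References

[1] *F. Alizadeh, D. Goldfarb*: Second-order cone programming. Math. Program. *95* (2003), 3–51.

[2] *H. Araki, S. Yamagami*: An inequality for Hilbert-Schmidt norm. Commun. Math. Phys. *81* (1981), 89–96.

[3] *S. Bi, S. Pan, J.-S. Chen*: Nonsingularity conditions for the Fischer-Burmeister system of nonlinear SDPs. SIAM J. Optim. *21* (2011), 1392–1417.

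[4] *J.-S. Chen, P. Tseng*: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. *104* (2005), 293–327.

[5] *S. C. Eisenstat, H. F. Walker*: Globally convergent inexact Newton methods. SIAM J. Optim. *4* (1994), 393–422.

[6] *M. Fukushima, Z.-Q. Luo, P. Tseng*: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. *12* (2002), 436–460.

[7] *S. Pan, S. Bi, J.-S. Chen*: Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming. Abstr. Appl. Anal. *2013* (2013).

[8] *L. Qi, J. Sun*: A nonsmooth version of Newton's method. Math. Program. *58* (1993), 353–367.

[9] *L. Qi, D. Sun, G. Zhou*: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. *87* (2000), 1–35.

[10] *D. Sun, J. Sun*: Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions. Math. Program. *103* (2005), 575–581.

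[11] *J. Tang, G. He, L. Dong, L. Fang*: A new one-step smoothing Newton method for second-order cone programming. Appl. Math. *57* (2012), 311–331.

[12] *J. Tang, G. He, L. Dong, L. Fang, J. Zhou*: A smoothing Newton method for the second-order cone complementarity problem. Appl. Math. *58* (2013), 223–247.
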